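# Constant Regret with Sampled Noisy Signs Costs Logarithmic Fit in Online Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Qian, Dang and Qin state that their distributed algorithm for online games keeps constant regret and $O(\sqrt T)$ fit when the signs of multiplier differences are measured with small noise. This paper determines how far such a guarantee can be improved for games with one strictly feasible coupling constraint and condition number below 2. First, their algorithm can have linear regret under any stationary measurable noise that is independent across links and can reverse a sign. Next, suppose that the sign sensor is the only means of communication, is read every $\tau$ time units, always returns $\pm1$, and errs independently with probability $p\in(0,\frac12)$. Then the best worst-case expected fit compatible with bounded expected regret is $\Theta(\ln T)$ on every connected graph. On a vertex-transitive graph of degree $\lambda$ it equals
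$$
(1+o(1))\,\frac{NK_g\,\tau\ln T}{\lambda\,(1-2p)\ln\frac{1-p}{p}},
$$
where $K_g$ bounds the constraint function of each of the $N$ players. On non-bipartite graphs, the protocol attaining this constant lets a player show different values to different neighbors.

## I. Introduction

Players who share a resource, such as firms in a market of limited capacity or vehicles in a swarm, are coupled through their constraints as well as their costs. The usual solution concept is the variational generalized Nash equilibrium (VGNE) [1]. When the game changes over time, an algorithm is judged by its regret against the offline VGNE and by its accumulated constraint violation, called the fit.

In continuous time, saddle-point dynamics have regret bounded independently of the horizon [2]. Yu, Li, Li and Xie [3] distributed these dynamics by coupling local multipliers through the signs of their differences. Chen, Qian, Dang and Qin [4] extended the method to games. Both papers also consider the directional noise of Cao and Başar [5], under which player $i$ reads
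$$
\operatorname{sgn}\big(\mu_i-\mu_j+\zeta_{ij}(t)\|\mu_i-\mu_j\|\big).
$$
They conclude that small noise leaves their bounds unchanged.

Those analyses treat the noise at time $t$ as independent of the state at time $t$. This idealization supplies infinitely many independent readings in every time interval. It leaves open what noise costs when readings arrive at a finite rate, and we know of no lower bound for that problem. Aggarwal [6] gives lower bounds for a single learner with noisy constraint values. Here each player knows its own data exactly, and the noise lies between the players.

**Table I. Guarantees under noisy sign measurements.**

| Reference | Readings | Noise condition | Regret | Fit |
|---|---|---|---|---|
| Yu et al. [3] | continuous, idealized | $\mathbb E\Vert\zeta\Vert_1<\frac12$ | $O(1)$ | $O(\sqrt T)$ |
| Chen et al. [4] | continuous, idealized | $\mathbb E\Vert\zeta\Vert_1<1$ | $O(1)$ | $O(\sqrt T)$ |
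| This paper (one strictly feasible constraint) | sampled, two-valued | $0<\mathbb P(\lvert\zeta\rvert<1)<1$ | $O(1)$ | $\Theta(\ln T)$, optimal |

The contributions are the following.

1. The noise resilience asserted in [4] depends on the idealization. Under any stationary measurable noise that is independent across links and can reverse a sign, the algorithm has linear regret on a static game, whatever its gains (Theorem 3.1).
2. With sampled two-valued readings as the only communication, every protocol with regret $o(\ln T)$ has worst-case fit $\Omega(\ln T)$. The coefficient is given by cuts of the graph (Theorem 3.2).
3. For one strictly feasible constraint and condition number below 2, a protocol achieves constant regret and logarithmic fit with no moment condition on the noise (Theorem 3.3). Its coefficient matches the lower bound on all vertex-transitive graphs, provided that values may differ between links or the graph is bipartite. The coefficient does not involve the diameter, the dimension or the costs.

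Several tools are borrowed. The change of measure in the lower bound comes from quickest change detection [7], [8]. Sending a tentative message and then confirming it is the method of Yamamoto and Itoh [9] for attaining Burnashev's exponent [10]. They assume noiseless feedback, which we replace by a veto that spreads through the noisy network. Max-flow bounds on error exponents of noisy networks appear in [11]. Our planning layer combines an extragradient-type estimate [12], a virtual queue [13], and interleaving to absorb delay [14].

Section II formulates the problem, Section III proves the results, Section IV evaluates the optimal coefficient, and Section V concludes. Throughout, $c$ and $C$ denote positive constants that may change from line to line. They do not depend on time, on the game within its class, or on the Slater margin $\sigma$.

## II. Preliminaries and Problem Formulation

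### A. Graph Theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected simple graph on $N\ge2$ nodes, with neighbor sets $\mathcal N_i$. Write $\partial S$ for the set of edges leaving $S\subset\mathcal V$, and put
$$
\lambda_i=\min\{|\partial S|:\ i\in S,\ |S|\le N/2\},\qquad \lambda=\min_i\lambda_i .
$$
Thus $\lambda$ is the edge connectivity. Call $\mathcal G$ *cut-uniform* if $\lambda_i=\lambda$ for all $i$.

**Lemma 2.1** ([15, Lemma 3.3.3]). *The edge connectivity of a connected vertex-transitive graph equals its degree.*

Taking $S=\{i\}$ shows that such graphs are cut-uniform. They include rings, tori, hypercubes and complete graphs. Paths with an even number of nodes are also cut-uniform.

### B. Online Noncooperative Game

Player $i$ chooses $x_i$ in a compact convex set $\Omega_i$ and has cost $J_i(t,x)$. The players share one constraint,
$$
g(t,x):=\sum_i g_i(t,x_i)\le0.
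$$
Let $\Omega=\prod_i\Omega_i$, $F_i=\partial_{x_i}J_i$ and $F=\operatorname{col}(F_1,\dots,F_N)$. The data are measurable in $t$ and fixed in advance.

**Assumption 2.1.** On $\Omega$, the map $F(t,\cdot)$ is $m$-strongly monotone and $l$-Lipschitz, with $\delta:=2m-l>0$. Each $g_i(t,\cdot)$ is convex and continuously differentiable. Moreover, $|g_i|\le K_g$, $\|F\|\le K$ and $\|\nabla g\|\le K$.

**Assumption 2.2.** Some point of $\Omega$ is feasible at all times, and there is $\sigma>0$ such that $\min_{x\in\Omega}g(t,x)\le-\sigma$ for all $t$.

Let $\mathfrak G_\sigma$ be the class of these games, for given $\Omega,m,l,K,K_g$.

**Remark 2.1.** The condition in [4] is $m+m_0/2>l$, where $m_0\le l$ is a strong convexity constant of the costs. It implies $l<2m$. The Slater margin and the restriction to one constraint are additional to [4], although both of its numerical examples satisfy them.

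Define $\Phi(t;x,y)=\sum_i[J_i(t,x_i,y_{-i})-J_i(t,y)]$. It is bounded on $\Omega\times\Omega$. Smoothness gives $\Phi\le\langle F(t,y),x-y\rangle+\frac l2\|x-y\|^2$, so strong monotonicity yields
$$
\Phi(t;x,y)\le\langle F(t,x),x-y\rangle-\tfrac\delta2\|x-y\|^2. \tag{1}
$$

### C. Sampled Sign Measurements

At the times $\tau,2\tau,\dots$, player $i$ shows a real number $\mu_{ij}$ to each neighbor $j$. With $\Delta=\mu_{ij}-\mu_{ji}$, player $i$ then reads $\operatorname{sgn}(\Delta+\zeta|\Delta|)$. If $\Delta=0$, it reads a fair random sign. The noises $\zeta$ are independent over ordered pairs and times, and they have a common symmetric density.

Whatever values are shown, the readings with $\Delta\neq0$ are therefore reversed independently with probability $p=\mathbb P(\zeta<-1)$. For $0<p<\frac12$, let
$$
D=(1-2p)\ln\frac{1-p}{p},
$$
the relative entropy between the Bernoulli laws with parameters $p$ and $1-p$.

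A *protocol* determines each player's actions and shown values from that player's own data and readings so far, together with a shared random seed. Actions need only be measurable in time. The protocol may depend on $\mathcal G,\Omega,m,l,K,K_g,p,\tau$, but not on the horizon.

**Remark 2.2.** The model has no noiseless channel. In [4], action estimates travel without noise and $\operatorname{sgn}(0)=0$ detects equality without error. A general protocol could use either feature to bypass the noise. Our lower bound needs both to be absent, and our protocol uses neither.

### D. Performance Metrics

Let $\Omega_T^\flat$ be the set of points of $\Omega$ that are feasible throughout $[0,T]$. The offline VGNE is the unique $x^*\in\Omega_T^\flat$ with $\langle\int_0^TF(t,x^*)dt,\,x-x^*\rangle\ge0$ for all $x\in\Omega_T^\flat$. As in [4], the regret and fit are
$$
\mathcal R^T=\int_0^T\Phi(t;x(t),x^*)\,dt,\qquad \mathcal F^T=\Big[\int_0^Tg(t,x(t))\,dt\Big]_+ .
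$$
The guarantees in [4] apply at all horizons simultaneously. Accordingly, let $\mathfrak R^T$ and $\mathfrak F^T$ be the suprema of $\mathbb E\mathcal R^t$ and $\mathbb E\mathcal F^t$ over $t\le T$ and all games in $\mathfrak G_\sigma$.

## III. Main Results

We first examine the algorithm of [4], then prove the lower bound, and finally construct a matching protocol. Rescaling time allows us to take $\tau=1$ in the proofs.

### A. The Signum-Coupled Algorithm under Stationary Noise

Let $\Upsilon^i$ be player $i$'s estimate of $x$, with $\Upsilon^i_i=x_i$. The algorithm of [4] is
$$
\begin{aligned}
\dot x_i&=\Pi_{\Omega_i}\Big[x_i,\,-F_i(t,\Upsilon^i)-\mu_i\nabla g_i-\kappa\sum_{j\in\mathcal N_i}(x_i-\Upsilon^j_i)\Big],\\
\dot\Upsilon^i_{-i}&=-\kappa\sum_{j\in\mathcal N_i}(\Upsilon^i_{-i}-\Upsilon^j_{-i}),\\
\dot\mu_i&=\Pi_{\mathbb R_{\ge0}}\Big[\mu_i,\,g_i-K_\mu\sum_{j\in\mathcal N_i}\operatorname{sgn}\big(\mu_i-\mu_j+\zeta_{ij}(t)|\mu_i-\mu_j|\big)\Big].
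\end{aligned}\tag{2}
$$
Here $\Pi$ projects onto the tangent cone. The signum terms may be interpreted literally or in Filippov's sense.

**Theorem 3.1.** *Let the $\zeta_{ij}$ be independent, stationary, jointly measurable processes with $\mathbb P(\zeta_{ij}(t)<-1)>0$. There is a static game satisfying Assumptions 2.1 and 2.2 with $m=l=1$ on which, for all gains $\kappa,K_\mu>0$, every solution of (2) has $\liminf_{T\to\infty}\mathbb E\mathcal R^T/T>0$.*

*Proof.* Take $\Omega_i=[-1,1]$, $J_i=x_i^2/2$, $g_1=x_1+2$, $g_2=-3$, and $g_i=0$ for $i>2$. Every point is feasible, so $x^*=0$ and $\mathcal R^T=\frac12\int_0^T\|x\|^2dt$.

**Step 1: The multiplier is often positive.** Put $\psi(t)=1$ if $\zeta_{1j}(t)<-1$ for all $j\in\mathcal N_1$, and $\psi(t)=-NK_\mu$ otherwise. In the first case all signum terms of player 1 are nonpositive. Since $g_1\ge1$, we have $\dot\mu_1\ge\psi$ in both cases. Hence $\mu_1(t+h)\ge\int_t^{t+h}\psi$.

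The process $\psi$ is stationary and equals 1 with positive probability. By Lebesgue differentiation and Fubini's theorem, there is $h\in(0,1]$ such that $\int_t^{t+h}\psi\ge h/2$ with positive probability, the same for all $t$. Thus $\mathbb E\min\{\mu_1(t),1\}\ge c$ for $t\ge h$.

**Step 2: A positive multiplier displaces the action.** Let $\chi=-\kappa\sum_{j\in\mathcal N_1}(x_1-\Upsilon_1^j)$. The other players' estimates of $x_1$ form a linear system driven by $x_1$. It is exponentially stable because the grounded Laplacian is positive definite. Hence $\int_0^T|\chi|\le C+C\int_0^T|x_1|$.

The projection acts only when $|x_1|=1$, so
$$
(1-x_1^2)\mu_1=(1-x_1^2)(\chi-x_1-\dot x_1).
$$
Integrating and using $\min\{\mu_1,1\}\le(1-x_1^2)\mu_1+x_1^2$ gives
$$
\int_0^T\min\{\mu_1,1\}\,dt\le C+C\int_0^T|x_1|\,dt.
$$
Step 1 now yields $\mathbb E\int_0^T|x_1|\ge cT-C$, and the Cauchy–Schwarz inequality completes the proof. ∎

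### B. A Lower Bound for All Protocols

**Theorem 3.2.** *Let $0<p<\frac12$, $\Omega_i=[0,1]$, $K\ge2\sqrt N\max\{m,K_g\}$ and $0<\sigma\le K_g$. Every protocol with $\mathfrak R^T=o(\ln T)$ satisfies*
$$
\liminf_{T\to\infty}\frac{\mathfrak F^T}{\ln T}\ \ge\ \frac{\tau}{D}\sum_{i=1}^N\left[\frac{K_g}{\lambda_i}-\frac\sigma N\Big(\frac1\lambda-\frac1{\lambda_i}\Big)\right]>0 .
$$

The proof creates an overload in which all players take part, while each player has its own reason to believe that nothing is wrong.

*Proof.* Fix $\epsilon\in(0,1)$, and set
$$
s=\frac\sigma N,\qquad L_i=\Big\lfloor\frac{(1-\epsilon)\ln T}{\lambda_iD}\Big\rfloor,\qquad L=\max_iL_i,\qquad M=\lfloor T/L\rfloor .
$$
Choose $S_i\ni i$ with $|S_i|\le N/2$ and $|\partial S_i|=\lambda_i$. Let $J_j=\frac m2(x_j-2)^2$ for all $j$, and call player $j$ *on* when $g_j=K_g-(K_g+s)(1-x_j)$.

Divide time into windows of length $L$, each of one of the following types.

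- In a window of *type $i$*, the players in $S_i$ are on, and the others have the constant function $g_j=-K_g|S_i|/(N-|S_i|)$. Then $g=-(K_g+s)\sum_{j\in S_i}(1-x_j)\le0$.
- In a window of *type $*$*, all players are on.

Every sequence of types defines a game in $\mathfrak G_\sigma$, since $g(t,0)\le-\sigma$ throughout.

**Step 1: Small regret forbids needless retreat.** If type $*$ does not occur, then $x^*=(1,\dots,1)$ and $\Phi\ge m\sum_j(1-x_j)$. Therefore
$$
\mathbb E\int_0^{ML}\sum_j(1-x_j)\,dt\le\mathfrak R^T/m. \tag{3}
$$
Average (3) over independent uniform types in $\mathcal V$. By causality, there are a window $[t_0,t_0+L)$ and a sequence of preceding types such that
$$
\sum_i\mathbb E_i\int_{t_0}^{t_0+L}(1-x_i)\,dt\le\frac{N\mathfrak R^T}{mM}.
$$
Here $\mathbb P_i$ is the law of the process when that window has type $i$. Define $\mathbb P_*$ in the same way, with the same preceding types. By Markov's inequality, the event
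$$
A_i=\Big\{\int_{t_0}^{t_0+L_i}(1-x_i)\,dt\ge1\Big\}
$$
has $\mathbb P_i(A_i)\le T^{-1+o(1)}$.

**Step 2: Player $i$ cannot recognize the overload in time.** Condition on the seed, on all noise before $t_0$, and on all noise and tie-breaking signs of readers outside $S_i$. These variables have the same law under $\mathbb P_i$ and $\mathbb P_*$.

Reveal in order the readings made by players in $S_i$ during $[t_0,t_0+L_i]$. Under either law, the revealed history determines all values shown next. For players in $S_i$, the values and actions are the same functions of this history under both laws. Hence the history determines $A_i$, and only readings across $\partial S_i$ contribute to its log-likelihood ratio.

There are at most $\lambda_i(L_i+1)$ such readings. Under either law, each is conditionally Bernoulli with parameter $p$, $\frac12$ or $1-p$. Its contribution is bounded in absolute value by $\ln\frac{1-p}p$ and has conditional $\mathbb P_*$-mean at most $D$. By Chebyshev's inequality for the centered sum, the log-likelihood ratio exceeds $(1-\epsilon/2)\ln T$ with $\mathbb P_*$-probability $o(1)$. Consequently,
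$$
\mathbb P_*(A_i)\le T^{1-\epsilon/2}\,\mathbb P_i(A_i)+o(1)=o(1).
$$

**Step 3: The violations add up.** Step 2 gives, for every $i$,
$$
\mathbb E_*\int_{t_0}^{t_0+L}(1-x_i)\,dt\le L-L_i+o(\ln T).
$$
By (3), $\mathbb E_*\int_0^{t_0}g\,dt\ge-2K_g\mathfrak R^T/m=-o(\ln T)$. Therefore
$$
\mathfrak F^T\ge\mathbb E_*\int_0^{t_0+L}g\,dt\ge\sum_i\big[K_gL_i-s(L-L_i)\big]-o(\ln T).
$$
Divide by $\ln T$ and let $\epsilon\to0$. The sum in the theorem exceeds $(K_g-\sigma)/\lambda\ge0$, so it is positive. ∎

**Remark 3.1.** If $\mathbb P(|\zeta|<1)=0$, then $p=\frac12$ and the readings carry no information. A single window of length $T$ then gives $\mathfrak F^T\ge NK_gT-2NK_g\mathfrak R^T/m$. Thus $p<\frac12$ is necessary for regret and fit both to be sublinear.

### C. Checked Exchange of Short Messages

A player sends a bit to a neighbor by showing $\pm1$ while the neighbor shows $0$. With $r$ repetitions and a majority vote, the error probability is at most $e^{-cr}$. The following lemma makes *undetected* errors much rarer. A *table* is a list of one message per player.

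**Lemma 3.1.** *Let $0<p<\frac12$, let $u$ be large, and put $b=2u^2+N^2u\lceil\sqrt u\rceil+1$. Suppose that each player holds a $u$-bit message. There is a procedure using $b-1$ sampling times after which each player outputs a table or abstains, such that:*

1. *all players output the true table with probability at least $1-e^{-u^{1/3}}$;*
2. *some player outputs a wrong table with probability at most $\exp\big(-(1-Cu^{-1/3})\lambda Db\big)$.*

*Proof.* Send all messages along a spanning tree, repeating each bit $\lceil\sqrt u\rceil$ times on each edge. Player $i$ obtains a tentative table whose $i$th entry is correct. Encode this table as an integer $\theta_i\in[0,\Theta-1)$, where $\Theta=2^{Nu}+1$.

Give each edge an upper end and a lower end, and declare all players active. Run $u$ rounds, each with two halves of $u$ sampling times. The values shown on an edge are as follows.

| Player $i$ | First half | Second half |
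|---|---|---|
| active, upper end | $\theta_i+\frac12$ | $-\theta_i+\frac12$ |
| active, lower end | $\theta_i$ | $-\theta_i$ |
| inactive, upper end | $-\Theta$ | $-\Theta$ |
| inactive, lower end | $\Theta$ | $\Theta$ |

Call an edge *inverted* when its upper end shows the smaller value. An edge with an inactive end is inverted in both halves. An edge with two active ends is inverted in exactly one half if their tables differ, and in neither half otherwise.

A *group* consists of the $u$ readings made by one player on one edge in one half. At the end of a round, a player becomes permanently inactive if more than $pu+u^{2/3}$ readings in one of its groups indicate inversion. Players still active after the last round output their tables, and the others abstain.

**Step 1: Success.** If all tentative tables are true, no edge is inverted while everyone remains active. There are $4|\mathcal E|u$ groups. By Hoeffding's inequality, the failure probability is at most
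$$
N^2ue^{-c\sqrt u}+4|\mathcal E|ue^{-2u^{1/3}}\le e^{-u^{1/3}}.
$$

**Step 2: Undetected errors.** Call a group *corrupt* if at least $(1-p)u-u^{2/3}$ of its readings are reversed. Groups are corrupt independently. By Chernoff's bound, each is corrupt with probability at most $\exp(-u(D-Cu^{-1/3}))$. A player who stays active despite an inverted edge must have a corrupt group on that edge in that half.

Suppose that some player outputs a wrong table. The tentative tables cannot all agree, because a common table would be correct in every entry. The active set $U$ is never empty, so it stays unchanged in at least $u-N$ rounds. Consider such a round.

- If $U\ne\mathcal V$, at least $\lambda$ edges leave $U$. Each is inverted in both halves, and its active end overlooks both inversions.
- If $U=\mathcal V$, at least $\lambda$ edges join players with different tables. Each is inverted in one half, and both its ends overlook the inversion.

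In either case the round contains at least $2\lambda$ corrupt groups. A union bound over sets of groups bounds the probability by
$$
2^{4|\mathcal E|u}\exp\big(-2\lambda(u-N)\,u\,(D-Cu^{-1/3})\big).
$$
Since $b=2u^2(1+O(u^{-1/2}))$, the second claim follows. ∎

### D. A Protocol with Constant Regret and Logarithmic Fit

A slow *planning layer* produces a nominal action $\xi(t)$. A fast *alarm layer* detects violations and makes the players brake. Whenever braking is justified, the planning layer will have earned enough regret credit to pay for it.

**Time scales.** Fix a sufficiently large $n_0$. For $n\ge n_0$, let $b_n$ be the number $b$ of Lemma 3.1 with $u=\lceil n^{2/5}\rceil$, and set
$$
H_n=n^5b_n,\qquad B_n=n^4H_n^2,\qquad r_n=\Big\lceil\frac{(n+n^{9/10})\ln2}{\lambda Db_n}\Big\rceil .
$$
*Phase* $n$ is an interval $[T_n,T_{n+1})$ made of $\lceil2^n/H_n\rceil$ *blocks* of length $H_n$. Each block consists of $n^5$ *frames* of length $b_n$. We take $T_{n_0}=2^{n_0}$, so that $2^n\le T_n\le2^{n+1}$. Before $T_{n_0}$ the actions are arbitrary.

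One sampling time in each frame serves the planning layer, and the others serve the alarm layer.

**Planning layer.** Block $k$, written $[t_k,t_{k+1})$ and lying in phase $n$, has a state $(z_k,Q_k)\in\Omega\times[0,n^{-3}]$. The points $z_1,z_2$ are arbitrary, and $Q_1=Q_2=0$. Put
$$
w_k=\frac{\delta t_k}{24},\qquad\beta_n=\frac{\delta2^n}{48H_n},\qquad\alpha_n=\frac{\beta_n}{2K^2H_n}.
$$
During the block, player $i$ computes
$$
\xi_i(t)=\arg\min_{x_i\in\Omega_i}\Big\{\langle F_i(t,z_k),x_i\rangle+\alpha_nQ_k\,g_i(t,x_i)+\tfrac{\beta_n}2\|x_i-z_{k,i}\|^2\Big\}. \tag{4}
$$
During block $k+1$, the players report to player 1 their contributions to the following integrals over block $k$:
$$
f_k=\int F(t,z_k)\,dt,\qquad\gamma_k=\int g(t,\xi)\,dt,\qquad a_k(x)=\gamma_k+\int\langle\nabla g(t,\xi),x-\xi\rangle\,dt .
$$
The function $a_k$ is affine, so this takes a bounded number of real numbers. Player 1 computes
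$$
\begin{aligned}
z_{k+2}&=\arg\min\big\{\langle f_k,x\rangle+\tfrac{w_k}2\|x-z_k\|^2:\ x\in\Omega,\ a_k(x)\le4^{-n}\big\},\\
\tilde Q_k&=[Q_k+\gamma_k-a_k(z_{k+2})]_+ ,
\end{aligned}\tag{5}
$$
with $z_{k+2}=z_k$ if the feasible set is empty. The block *overflows* if $\tilde Q_k>n^{-3}$. Set $Q_{k+2}=0$ if block $k$ overflows or block $k+2$ lies in the next phase, and set $Q_{k+2}=\tilde Q_k$ otherwise. Player 1 broadcasts the new state before block $k+1$ ends.

Every transmitted number lies in $[-CH_n,CH_n]$ and is coded with $n^2$ binary digits on that range. Each digit is repeated $n^2$ times on each edge of a spanning tree. This needs $O(n^4)$ of the block's $n^5$ planning samples. Received states are projected onto $\Omega\times[0,n^{-3}]$.

A phase is *clean* if all states used in its blocks and all reports about them are decoded correctly. Phase $n$ fails to be clean with probability at most $e^{-cn^2}$.

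**Alarm layer.** For each frame of phase $n$, player $i$ records $v_i=\lfloor n^7\int g_i(t,\xi_i)\,dt\rfloor$, where the integral is over the frame. Player 1 also flags the first frame of block $k$ if block $k-2$ lies in the same phase and overflowed. A frame is *hot* if it is flagged or $\sum_iv_i\ge1$.

In each frame of phase $n$, the players apply Lemma 3.1 to their records of the preceding $\lceil n^{1/4}\rceil$ frames. These records take $O(n^{1/4}\ln n)\le u$ bits and cover at least $r_n=O(n^{1/5})$ frames.

A player raises its *alarm for phase $n$* when, for the first time, it has output in $r_n$ consecutive frames a table showing a hot frame of phase $n$. It then *brakes* for $B_n$ time units, playing the least-norm minimizer of $g_i(t,\cdot)$ on $\Omega_i$. When it is not braking, it plays $\xi_i(t)$. Braking does not affect the planning layer or the records.

**Lemma 3.2.** *For block $k$ in phase $n$ and $y\in\Omega$, define the Lyapunov function $V_k$ and the credit $W_k$ by*
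$$
\begin{aligned}
V_k&=\tfrac{w_k}2\|z_k-y\|^2+\tfrac{\alpha_n}2Q_k^2,\\
W_k&=\tfrac{\delta H_n}{16}\|z_{k+2}-y\|^2+\tfrac{w_k}4\|z_{k+2}-z_k\|^2+\tfrac{\alpha_n}2\tilde Q_k^2\,\mathbf 1\{k\text{ overflows}\}.
\end{aligned}
$$
*Let $\varepsilon_k=C4^{-n}$ if phase $n$ is clean, and $\varepsilon_k=C2^n$ otherwise.*

*(a) If $y$ is feasible on the block, then $\int_{t_k}^{t_{k+1}}\Phi(t;\xi,y)\,dt\le V_k-V_{k+2}-W_k+\varepsilon_k$.*

*(b) If $y$ is feasible on $[t_k,T]$, where $T\le t_{k+1}$, then $\int_{t_k}^T\Phi(t;\xi,y)\,dt\le V_k+\varepsilon_k$.*

*(c) $\gamma_k\le\tilde Q_k-Q_k+\varepsilon_k$.*

*(d) If phase $n$ is clean, then $\int_Ig(t,\xi)\,dt\le Cn^3H_n^2$ for every interval $I$ within it.*

*Proof.* **Step 1: Exact transmission.** First ignore rounding and decoding errors. Drop the indices and write $z^+=z_{k+2}$. We use (1) together with
$$
\langle F(t,\xi)-F(t,z),\xi-y\rangle\le\tfrac{l^2}\delta\|\xi-z\|^2+\tfrac\delta4\|\xi-y\|^2
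$$
and $\|\xi-y\|^2\ge\frac12\|z^+-y\|^2-\|\xi-z^+\|^2$. These give
$$
\Phi(t;\xi,y)\le\langle F(t,z),\xi-y\rangle+\tfrac{l^2}\delta\|\xi-z\|^2+\tfrac\delta4\|\xi-z^+\|^2-\tfrac\delta8\|z^+-y\|^2. \tag{6}
$$
The optimality condition of (4), tested at $z^+$, reads
$$
\langle F(t,z),\xi-z^+\rangle\le-\alpha Q\langle\nabla g(t,\xi),\xi-z^+\rangle+\tfrac\beta2\big(\|z^+-z\|^2-\|\xi-z\|^2-\|\xi-z^+\|^2\big). \tag{7}
$$
By convexity, $a(y)\le\int g(t,y)\,dt\le0$. Hence $y$ is feasible in (5), and
$$
\langle f,z^+-y\rangle\le\tfrac w2\big(\|z-y\|^2-\|z^+-y\|^2-\|z^+-z\|^2\big). \tag{8}
$$
Let $e=\gamma-a(z^+)=\int\langle\nabla g(t,\xi),\xi-z^+\rangle\,dt$. Then $e^2\le K^2H\int\|\xi-z^+\|^2dt$ and $\tilde Q^2\le(Q+e)^2$, so
$$
-\alpha Qe\le\tfrac\alpha2(Q^2-\tilde Q^2)+\tfrac\beta4\int\|\xi-z^+\|^2dt. \tag{9}
$$

Integrate (6) and (7), and substitute (8) and (9). For large $n_0$ we have $\beta\ge\max\{\delta,2l^2/\delta\}$, so the terms containing $\xi$ have nonpositive coefficients. Since $\beta H\le w/2$, we obtain
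$$
\int\Phi\,dt\le\tfrac w2\|z-y\|^2-\Big(\tfrac w2+\tfrac{\delta H}8\Big)\|z^+-y\|^2-\tfrac w4\|z^+-z\|^2+\tfrac\alpha2(Q^2-\tilde Q^2).
$$
Because $H_{n+1}\le2H_n$, we have $w_{k+2}\le w_k+\delta H_n/8$, and (a) follows.

For (b), use (6), (7) and (9) on $[t_k,T]$, with $y$ in place of $z^+$ and with the term $\tilde Q^2$ dropped. The resulting bound is $\frac{\beta H}2\|z-y\|^2+\frac\alpha2Q^2\le V_k$. For (c), note that $\gamma=e+a(z^+)\le\tilde Q-Q+4^{-n}$.

**Step 2: Transmission errors.** In a clean phase, rounding errors are at most $CH_n2^{-n^2}$. The allowance $4^{-n}$ therefore keeps $y$ feasible in (5). The optimality conditions and the queue update hold exactly for the rounded quantities. Replacing these by the true ones changes (7)–(9) by at most $C^n2^{-n^2}$, which $\varepsilon_k$ absorbs.

In any phase, $z_k\in\Omega$ and $\tilde Q_k\le CH_n$. Every term in (a)–(c) is therefore $O(2^n)$, which covers phases that are not clean.

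**Step 3: Proof of (d).** Sum (a) over the phase, with $y$ feasible at all times. This gives $\sum_kW_k\le C2^n$. At an overflow $\tilde Q_k\le n^3\tilde Q_k^2$, so the overflow values sum to at most $Cn^32^n/\alpha_n\le Cn^3H_n^2$.

Now sum (c) over the complete blocks in $I$. Apart from the overflow values and the negligible errors $\varepsilon_k$, the sum telescopes to at most $2n^{-3}$. The two incomplete blocks contribute at most $2NK_gH_n$. ∎

**Theorem 3.3.** *Let $0<p<\frac12$. On every connected graph and for every $\sigma>0$, the protocol above, which does not use $\sigma$, satisfies on $\mathfrak G_\sigma$*
$$
\sup_T\mathfrak R^T\le C,\qquad\limsup_{T\to\infty}\frac{\mathfrak F^T}{\ln T}\le\frac{NK_g\tau}{\lambda D}.
$$

*Proof.* **Step 1: Reliability of the alarms.** Call an alarm for phase $n$ *false* if no hot frame of that phase has ended when it is raised. A false alarm requires wrong tables in $r_n$ consecutive frames of phases $n$ and $n+1$. Each frame uses fresh noise, so Lemma 3.1 bounds the probability of a false alarm by
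$$
2^{n+3}\exp\big(-(1-Cn^{-2/15})\lambda Db_nr_n\big)\le e^{-cn^{9/10}}.
$$
If phase $n$ has a hot frame, the $r_n$ frames after the first one all deliver the true table to everyone, except with probability at most $r_ne^{-n^{2/15}}$.

Say that the alarm layer *fails for $n$* if either exceptional event occurs. For large $n$, this has probability at most $e^{-n^{1/10}}$.

**Step 2: Regret.** Fix $T$ and let $y=x^*$. Summing Lemma 3.2(a) and (b), and using the boundedness of $\Phi$ during braking, gives
$$
\mathcal R^T\le C+\sum_k\varepsilon_k-\sum_{k:\,t_{k+1}\le T}W_k+C\sum_nB_n\mathbf 1\{\text{an alarm for phase }n\text{ is raised by time }T\}. \tag{10}
$$
We claim that if phase $n>n_0$ is clean and one of its hot frames has ended by time $T$, then the credits in (10) from phases $n-1$ and $n$ total at least $2^{n/3}$. Let that frame lie in block $k$.

If the frame is flagged, then $W_{k-2}\ge\alpha_nn^{-6}/2\ge2^{n/3}$.

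Otherwise $\int g(t,\xi)\,dt\ge n^{-7}$ over the frame, while $g(t,y)\le0$. At some time in the frame, therefore, $\|\xi-y\|\ge2\eta$, where $\eta=1/(2Kn^2H_n)$. The optimality condition of (4) gives, up to rounding,
$$
\|\xi-z_k\|\le\frac{K(1+\alpha_nn^{-3})}{\beta_n}=\frac K{\beta_n}+\frac\eta n=o(\eta).
$$
Hence $\|z_k-y\|\ge\eta$. Put $j_0=\lceil2^{n/2}\rceil$. The blocks $k-2,k-4,\dots,k-2j_0$ lie in phases $n-1$ and $n$, and there are two cases.

- If $\|z_{k-2j}-y\|\ge\eta/2$ for all $0\le j<j_0$, the first terms of their credits sum to at least $cj_0\eta^2$.
- Otherwise this sequence moves a distance of at least $\eta/2$ in at most $j_0$ steps. By the Cauchy–Schwarz inequality, the second terms sum to at least $c2^n\eta^2/j_0$.

Both bounds exceed $2^{n/3}$, because $1/\eta$ is polynomial in $n$. This proves the claim.

The credits of each phase are used at most twice, and $B_n$ is polynomial in $n$. The credits therefore pay for the last sum in (10), except for phase $n_0$, phases that are not clean, and phases with a false alarm. It follows that
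$$
\mathbb E\mathcal R^T\le C+C\sum_n\Big(2^{-n}+(4^n+B_n)e^{-cn^2}+B_ne^{-n^{1/10}}\Big)\le C.
$$

**Step 3: Fit.** Write $G(t)=g(t,x(t))$. Braking never increases any $g_i$, so $G(t)\le g(t,\xi(t))$. When all players brake, $G(t)\le-\sigma$.

In a clean phase $n$, suppose that a frame of block $k$ ends at time $t$ and no frame of the phase up to $t$ is hot. Then no block of the phase up to $k-2$ has overflowed. By Lemma 3.2(c), these blocks contribute at most $2n^{-3}+C2^{-n}$ to $\int g(\cdot,\xi)$. Each of the at most $2n^5$ remaining frames contributes less than $Nn^{-7}$. Thus
$$
\int_{T_n}^tG\le Cn^{-2}. \tag{11}
$$

Call phase $n$ *regular* if phases $n$ and $n+1$ are clean and the alarm layer does not fail for $n$. Put
$$
\Gamma_n=Cn^{-2}+NK_g(r_n+1)b_{n+1}=(1+o(1))\frac{NK_g\,n\ln2}{\lambda D}.
$$
Starting from $T_{n_0}$, divide time into consecutive segments. The segment beginning at $T_n$ is chosen as follows.

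*Case 1: Phase $n$ is regular and has no hot frame.* Take $[T_n,T_{n+1}]$. By (11), the integral of $G$ over the segment is at most $Cn^{-2}$, and its integral over any initial part is at most $\Gamma_n$.

*Case 2: Phase $n$ is regular and has a hot frame.* Take $[T_n,T_{n+2}]$. Let $t'$ be the end of the $r_n$th frame after the first hot one. By (11) and $G\le NK_g$, all initial integrals up to $t'$ are at most $\Gamma_n$.

Every player raises its alarm between the end of the first hot frame and $t'$. All players therefore brake throughout $[t',t'+B_n/2]$, an interval inside the segment on which the integral decreases. By Lemma 3.2(d), every later initial integral is at most
$$
\Gamma_n-\sigma B_n/2+Cn^3H_n^2 .
$$
This is negative once $n$ exceeds a threshold depending on $\sigma$, since $B_n=n^4H_n^2$.

*Case 3: Phase $n$ is not regular.* Take $[T_n,T_{n+1}]$. Every initial integral is at most $Z_n$, where $Z_n=C2^n$ if phase $n$ or $n+1$ is not clean, and $Z_n=Cn^3H_n^2$ otherwise. With $Z_n=0$ for regular phases, the failure probabilities above give $\sum_n\mathbb EZ_n\le C$.

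Add the complete segments before $T$ and the one incomplete segment. For a constant $C_\sigma$ depending also on $\sigma$,
$$
\mathbb E\mathcal F^T\le C_\sigma+\max_{n\le\log_2T}\Gamma_n=(1+o(1))\frac{NK_g\ln T}{\lambda D},
$$
uniformly over $\mathfrak G_\sigma$. ∎

**Corollary 3.1.** *Under the conditions of Theorem 3.2, the optimal fit among protocols with bounded regret is $\Theta(\ln T)$ on every connected graph. On every cut-uniform graph, and in particular on every vertex-transitive graph, it is*
$$
(1+o(1))\,\frac{NK_g\tau}{\lambda D}\ln T .
$$

*Proof.* Combine Theorems 3.2 and 3.3 with Lemma 2.1. ∎

**Remark 3.2.** In [4], a player shows one value to all its neighbors. On a bipartite graph our protocol can do the same: place all upper ends in one color class. On any other graph, it can run on the bipartite subgraph defined by a maximum cut. That subgraph retains at least half of every $\partial S$, since otherwise switching the colors in $S$ would enlarge the cut. The restriction therefore costs at most a factor 2 in the upper bound.

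## IV. Numerical Example

Consider five players on a ring, so that $\lambda=2$. Take $K_g=17$ and $\tau=10^{-3}$, the constraint bound and step size of the UAV experiment in [4]. The optimal worst-case coefficient of $\ln T$ in Corollary 3.1 is then $0.0425/D$. Table II evaluates this formula; no simulation is involved.

**Table II. Optimal coefficient for several noise laws.**

| Noise | $p$ | $D$ | Coefficient |
|---|---|---|---|
| Gaussian, standard deviation $0.118$ | $1.2\times10^{-17}$ | $39$ | $0.0011$ |
| Gaussian, standard deviation $1$ | $0.159$ | $1.14$ | $0.037$ |
| Gaussian, standard deviation $3$ | $0.369$ | $0.140$ | $0.30$ |
| Standard Cauchy | $0.25$ | $0.549$ | $0.077$ |

The first row is the noise used in [4]. It almost never reverses a sign, so that experiment could not reveal the effect in Theorem 3.1. The last two rows violate the moment conditions of [3] and [4] for every gain.

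## V. Conclusion

When sampled, two-valued noisy signs are the only communication, constant regret forces logarithmic fit, because a player cannot afford to react before it has excluded a false alarm. For one strictly feasible constraint and condition number below 2, this order is attained on every connected graph, and the exact coefficient is attained on cut-uniform graphs.

The protocol is asymptotic and its constants are large. It also uses a coordinating player, known action sets, and actions that may jump. The exact coefficient on other graphs, the case of several constraints, and the optimal order without a Slater margin remain open.
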